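# Slow gates lower the onset of chaos in gated recurrent neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random recurrent neural network (RNN) with an output gate can be chaotic while its rest state is stable. Krishnamurthy, Can and Schwab predicted that this requires an activation gain $g>\sqrt{8/3}$ when the gate is fast, and that fixed points proliferate only for $g>\sqrt2$. Here we lower both thresholds, with proofs. For unbiased networks with a constant update gate and isotropic Gaussian initial states, we show that the gain at which a steep output gate can sustain chaos exceeds $\sqrt2$ by an amount of exact order $(1+\tau)^{-2/5}$, where $\tau$ is the time constant of the gate. Chaos is established in the infinite-size limit, where the transition is discontinuous. We also show that, for steep gates, the expected number of fixed points is exponentially large throughout $6/5\le g\le2$. Thus, for every $\tau$, there is a range of gains in which the annealed topological complexity is positive and yet a typical trajectory converges to rest.

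## I. Introduction

Random RNNs are a standard model of irregular collective activity. In the additive network of Sompolinsky, Crisanti and Sommers [1], chaos begins when the rest state loses stability. Wainrib and Touboul [2] connected this onset to exponential growth of the expected number of fixed points.

Krishnamurthy, Can and Schwab (KCS) [3] found that an output gate separates these events. In their model the rest state is stable for gains $g<2$. For a sufficiently steep gate, they predicted two transitions inside this range:

$$
\text{proliferation of fixed points for } g>\sqrt2,\qquad \text{chaos for } g>\sqrt{8/3}.
$$

The first condition comes from a Gaussian mean-field theory for fixed points. The second comes from stationary solutions of the dynamical mean-field theory (DMFT), with a constant update gate and an instantaneous output gate. Neither derivation is rigorous, and the second does not decide which state a given initial condition reaches.

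Later work found related behavior without gates. Pazó [4] used the DMFT to obtain a discontinuous transition for suitable activation functions. Stubenrauch et al. [5] and Fournier et al. [6] compared Kac–Rice counts with dynamics and found that the two can differ. Touboul [7] proved a variational formula for the expected number of equilibria of additive networks, including examples where they proliferate before the rest state destabilizes. For discrete-time gated networks, Refs. [8, 9] analyze fixed points and their linear stability. We know of no proof of the transitions in [3], and of no determination of how they depend on the speed of the gate.

In this work we treat the initial-value problem, with a constant update gate and no stationarity assumption. Our main result is that a slow output gate lowers the dynamical threshold from $\sqrt{8/3}$ toward $\sqrt2$. We bound the remaining distance above and below by constant multiples of $(1+\tau)^{-2/5}$. We also prove that activity which survives is chaotic. Finally, we show that the expected number of fixed points is already exponentially large at $g=6/5$, inside the region where [3] finds only the rest state.

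## II. The gated network and its mean-field limit

As in the analysis of the transition in [3], we set the biases and inputs to zero and hold the update gate at $1/2$ (their $\alpha_z=0$). Absorbing this factor into the unit of time gives

$$
\dot{\mathbf h}=-\mathbf h+J^h\big(\phi(\mathbf h)\odot\sigma(\mathbf r)\big),\qquad
\tau\dot{\mathbf r}=-\mathbf r+J^r\phi(\mathbf h). \tag{1}
$$

Here $\phi(x)=\tanh(gx)$ and $\sigma(x)=(1+e^{-\alpha x})^{-1}$, with $g,\alpha,\tau>0$. In the notation of [3], $g=g_h$, $\alpha=\alpha_r$ and $\tau=\tau_r/2$. The entries of the $N\times N$ matrices $J^h,J^r$ are independent $\mathcal N(0,1/N)$ variables.

The $2N$ initial coordinates are independent $\mathcal N(0,\Delta)$ variables, independent of the couplings, with $\Delta>0$ arbitrary. To measure sensitivity we follow the two-replica method [10]. A second copy $(\mathbf h',\mathbf r')$ has the same couplings and the same initial law, and corresponding initial coordinates are jointly Gaussian with correlation $\beta\in[0,1)$.

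As $N\to\infty$, the overlaps $\mathbf h(t)\cdot\mathbf h(s)/N$ and $\mathbf r(t)\cdot\mathbf r(s)/N$ converge in probability to kernels $C_h,C_r$ satisfying (Appendix A)

$$
C_h=\Delta e^{-t-s}+\mathsf E_1(C_\phi C_\sigma),\qquad
C_r=\Delta e^{-(t+s)/\tau}+\mathsf E_\tau C_\phi , \tag{2}
$$

where

$$
\mathsf E_\tau F(t,s)=\tau^{-2}\int_0^t\!\!\int_0^s e^{-(t-t'+s-s')/\tau}F(t',s')\,ds'\,dt' .
$$

The kernels $C_\phi=\mathbb E\,\phi(h(t))\phi(h(s))$ and $C_\sigma=\mathbb E\,\sigma(r(t))\sigma(r(s))$ are averages over centered Gaussian processes with covariances $C_h$ and $C_r$. We write $q(t)=C_h(t,t)$, and a tilde denotes an overlap between replicas. "With high probability" means with probability tending to one as $N\to\infty$.

## III. Below the linear instability, activity either dies out or is chaotic

Call a parameter choice $(g,\alpha,\tau,\Delta)$ *quiescent* if $\inf_t q(t)=0$, and *chaotic* otherwise. The following result, proved in Appendix B, justifies these names.

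**Theorem 1.** *Let $0<g<2$.*

*(i) In the quiescent case, with high probability the trajectory of the finite network converges exponentially to zero as $t\to\infty$.*

*(ii) In the chaotic case, $\liminf_{t\to\infty}q(t)\ge q_*>0$. The constant $q_*$ can be chosen independently of $\Delta$ and uniformly for $(g,\alpha,\tau)$ in compact subsets of $(0,2)\times(0,\infty)^2$.*

*(iii) In the chaotic case there are $c,\lambda>0$ such that, for all $\beta\in[0,1)$ and $t\ge0$,*

$$
\lim_{N\to\infty}\frac{|\mathbf h(t)-\mathbf h'(t)|^2}{2N}=q(t)-\tilde C_h(t,t)\ \ge\ c\min\{1,(1-\beta)e^{2\lambda t}\}.
$$

*Moreover, $\tilde C_h(t,t)\to0$ as $t\to\infty$.*

By (ii), the activity jumps at any boundary between the two cases. By (iii), nearby trajectories separate at an exponential rate and eventually become orthogonal.

## IV. The speed of the output gate sets the onset of chaos

### A. Condition for the dynamical transition

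**Theorem 2.** *There is a universal constant $c_0>0$ with the following properties. Let $0<g<2$ and $\tau,\Delta>0$.*

*(i) The network is quiescent for every $\alpha$ if*

$$
g^2\le 2+c_0(1+\tau)^{-2/5}.
$$

*(ii) The network is chaotic for all sufficiently large $\alpha$, depending on $g,\tau,\Delta$, if*

$$
g^2\ge\min\Big\{\tfrac{10}{3},\ 2+2\,(2/\tau)^{2/5}\Big\}.
$$

*(iii) If $g^2>8/3$, the conclusion of (ii) also holds for all sufficiently small $\tau$, depending only on $g$.*

Parts (ii) and (iii) are proved in Appendix C, and part (i) in Appendix D.

Part (iii) establishes that the KCS condition is sufficient in the regime where it was derived. Part (ii) improves on that condition once $\tau\ge32$, and it gives chaos at any $g\in(\sqrt2,2)$ if the gate is slow and steep enough. Part (i) shows that neither the value $\sqrt2$ nor the exponent $2/5$ can be improved.

### B. Origin of the exponent

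The following heuristic is not used in the proofs. A frozen binary gate silences half of the units, leaving an additive network with squared gain $g^2/2=1+\epsilon$. The activity of that network has correlation time $\ell\sim\epsilon^{-1/2}$.

A slow gate is not quite frozen. Since $\mathbf r$ averages about $\tau/\ell$ independent contributions, it turns through an angle of order $\sqrt{\ell/\tau}$ in one correlation time. A comparable fraction of the gates switch, and this reduces the effective gain. Activity survives when $\epsilon\gtrsim\sqrt{\ell/\tau}$, that is, when $\epsilon\gtrsim\tau^{-2/5}$.

## V. Fixed points proliferate below the static mean-field threshold

Let $\mathcal N_{\rm fp}$ be the number of fixed points of (1). It does not depend on $\tau$, and it is unchanged if an update gate of finite steepness is restored. As in [3], we measure topological complexity by the growth rate of its expectation.

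**Theorem 3.** *For every $g\in[6/5,2]$ and all sufficiently large $\alpha$,*

$$
\liminf_{N\to\infty}\frac1N\log\mathbb E\,\mathcal N_{\rm fp}\ \ge\ \frac1{100}.
$$

The proof is in Appendix E. It counts fixed points at which one tenth of the gates lie in the narrow interval where $\sigma$ switches. Each such gate costs a factor of order $1/\alpha$ in probability and returns a factor of order $\alpha$ in the Jacobian determinant. A Gaussian description of $\mathbf r$ misses these points. For additive networks, the need to allow non-Gaussian coordinate distributions was recognized in [5] and made rigorous in [7].

## VI. Phase diagram for steep gates

Fix $\tau,\Delta$ and $g<2$, and take $\alpha$ sufficiently large. Write $g_-^2$ and $g_+^2$ for the right-hand sides in Theorem 2(i) and (ii). The rest state is stable in every row.

| Gain | Expected number of fixed points | Dynamics |
|---|---|---|
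| $g<6/5$ | not determined here | quiescent |
| $6/5\le g\le g_-$ | exponentially large | quiescent |
| $g_-<g<g_+$ | exponentially large | not determined here, except by Theorem 2(iii) |
| $g_+\le g<2$ | exponentially large | chaotic |

The second row contains $[6/5,\sqrt2]$ for every $\tau$.

## VII. Discussion

*Significance of the gate's time constant.* The interval between the two thresholds of [3] reflects the speed of the gate, and it closes like $\tau^{-2/5}$. A network can therefore be taken from quiescence to chaos by slowing its gate, which changes none of its fixed points.

*Significance of the fixed-point count.* The decoupling of topological and dynamical complexity proposed in [3] nevertheless holds at every gate speed, because the expected count becomes exponential well below $\sqrt2$.

*Limitations.* Our bounds on the dynamical threshold match in order, but not in their constants. In particular, we do not prove that $\sqrt{8/3}$ is necessary for fast gates. The statements about chaos take $N\to\infty$ before $t\to\infty$, so they allow long transients in finite networks. Theorem 3 concerns the mean count and not the typical one. Dynamics with a variable update gate are not covered.

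## Appendix A: Details of the mean-field theory

Throughout the appendices $G=g^2/2$, and $K$ denotes a constant that may change from line to line. We use a standard consequence of Gronwall's inequality: if the integrand of a Volterra system is increasing and locally Lipschitz in the unknowns, then subsolutions lie below supersolutions.

### 1. The limit on finite time intervals

Limits of this kind go back to [11]. We give the short argument by Gaussian conditioning [12].

The nonlinearities in (1) are bounded and Lipschitz, and $\|J^h\|,\|J^r\|\le3$ with high probability. Hence on $[0,T]$ the Euler scheme with step $\delta$ approximates both replicas within $K\delta\sqrt N$.

The scheme applies each matrix $J$ to finitely many adaptively chosen vectors $\mathbf u_k$. Orthonormalizing them in order gives $J\mathbf u_k=\sum_{j\le k}L_{kj}\boldsymbol\xi_j$, where $LL^T=(\mathbf u_j\cdot\mathbf u_k/N)$. The $\boldsymbol\xi_j$ of both matrices are independent standard Gaussian vectors, independent of the initial data.

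The entries of $L$ are bounded, so the law of large numbers holds uniformly in $L$. By induction on the step, the overlaps converge to the solution of the discretized version of (2). Letting $\delta\to0$ proves (2), locally uniformly in time. The same argument shows that $\tilde C_h,\tilde C_r$ solve (2) with $\beta\Delta$ in place of $\Delta$ and with the averages taken between replicas.

### 2. Gaussian averages

The logistic distribution is a scale mixture of centered Gaussians [13]. Hence $\tanh x=\mathbb E\,\mathrm{sgn}(x+\sqrt V\xi)$ for a positive random variable $V$ and an independent standard Gaussian $\xi$. For a centered Gaussian pair with variances $q_1,q_2$ and covariance $c$, the arcsine formula gives

$$
\mathbb E\tanh(aX_1)\tanh(aX_2)=\frac2\pi\,\mathbb E\arcsin\frac{a^2c}{\sqrt{(a^2q_1+V)(a^2q_2+V')}}, \tag{A1}
$$

where $V'$ is an independent copy of $V$. This function of $c$ is odd and increasing, and it is convex for $c\ge0$. By Price's formula, its slope is the expected product of the two derivatives, which is at most $a^2$.

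Since $\sigma(x)=\frac12+\frac12\tanh(\alpha x/2)$, it follows that $C_\phi C_\sigma$ equals $C_h$ times a factor in $[0,2]$. Iterating (2) gives

$$
0<C_h(t,s)\le\Delta e^{-t-s+2\sqrt{2ts}}. \tag{A2}
$$

Likewise $C_r>0$, and by comparison $0\le\tilde C_{h,r}\le C_{h,r}$.

Let $\theta(t,s)\in[0,\pi/2]$ be the angle whose cosine is the correlation coefficient of $r(t)$ and $r(s)$. From (A1),

$$
\mathbb E\phi'(h(t))\,\mathbb E\phi'(h(s))\,C_h\le C_\phi\le g^2C_h,\qquad
\tfrac14\le C_\sigma\le\tfrac12(1-\theta/\pi). \tag{A3}
$$

The last inequality tends to an equality, uniformly in $\theta$, as $\alpha^2C_r(t,t)$ and $\alpha^2C_r(s,s)$ tend to infinity. Also $C_\sigma-\frac14\le\alpha^2C_r/16$.

### 3. Geometry of the solution

Regard $h(t)$ and $\phi(t)=\phi(h(t))$ as curves in $L^2$. Represent $r$ by the solution of

$$
\tau\dot r=-r+\phi,
$$

where $\|r(0)\|^2=\Delta$ and $r(0)$ is orthogonal to every $\phi(t)$. This curve has Gram kernel $C_r$. Let $v_h,v_\phi,v_r$ be the speeds of the three curves after normalization to the unit sphere.

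We have $\dot h=-h+\eta$, where $\eta$ is Gaussian with the nonnegative covariance $C_\phi C_\sigma$. Thus $\langle\eta,h\rangle\ge0$ and $\|\eta\|^2\le\min(Gq,\frac12)$. In particular $C_h,C_r\le\max(1,\Delta)$. Splitting $\eta$ into its components along and across $h$ gives

$$
\gamma(t):=1+\frac{d}{dt}\log\|h\|\ge0,\qquad \gamma^2+v_h^2\le G. \tag{A4}
$$

Now let $g\ge1$. After a time $t_0(\Delta)$ we have $q\le1$ and, with a universal $K$,

$$
\|h\|\le K\|\phi\|,\qquad\|\dot\phi\|\le K\|\phi\|,\qquad\|\phi\|\le K(1+\tau)\|r\|. \tag{A5}
$$

The first bound holds because $h$ is Gaussian with $q\le1$. The second follows from $\|\dot\phi\|\le g\|\dot h\|\le K\|h\|$. It implies $C_\phi(t,s)\ge\frac12\|\phi(t)\|^2$ for $0\le t-s\le\delta$, with $\delta$ universal. Therefore $\langle r(t),\phi(t)\rangle\ge\frac12(1-e^{-\delta/\tau})\|\phi(t)\|^2$, which gives the third bound.

Finally, Gaussian moment bounds give

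$$
\|\phi-gh\|+\|\dot\phi-g\dot h\|\le Kq\|h\|. \tag{A6}
$$

So as $q\to0$, the angle between $\phi$ and $h$ and the difference $v_\phi-v_h$ both tend to zero.

## Appendix B: Proof of Theorem 1

### 1. The basin of the rest state

**Lemma 1.** *Given $g_0<2$ and $\alpha_0$, there are $\varepsilon_0,c,K>0$ such that the following holds with high probability. For $g\le g_0$ and $\alpha\le\alpha_0$, every solution of (1) with $|\mathbf h(0)|^2+|\mathbf r(0)|^2\le\varepsilon_0N$ satisfies $|\mathbf h(t)|\le Ke^{-ct}|\mathbf h(0)|$ for all $t\ge0$.*

*Proof.* Write $J=J^h$. Bai and Yin [14] proved that $\limsup_N\|J^j\|\le j+1$ almost surely, for each $j$. By submultiplicativity, with high probability $\|(g_0J/2)^j\|\le K\vartheta^j$ for all $j$, with some $\vartheta<1$. Put $c=(1-\vartheta)/2$.

Let $|\mathbf x|_\delta$ be the largest norm of a restriction of $\mathbf x$ to at most $\delta N$ coordinates. Given $\epsilon>0$, there is $\delta>0$ such that, with high probability,

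$$
|J^j\mathbf x|_\delta\le\epsilon|\mathbf x|\quad\text{for }1\le j\le1/\epsilon\text{ and all }\mathbf x\text{ with at most }\delta N\text{ nonzero entries}. \tag{B1}
$$

To see this, conjugate $J$ by an independent Haar rotation $O$, which preserves its law. For fixed unit vectors, $\mathbf y^TOJ^jO^T\mathbf x$ has conditional mean $(\mathbf x\cdot\mathbf y)\operatorname{tr}J^j/N=o(1)$. By concentration on $SO(N)$, it deviates by $\epsilon/4$ with probability at most $2e^{-c(\epsilon)N}$. A union bound over nets of size $e^{O(\delta\log(1/\delta))N}$ gives (B1).

Write $\phi(\mathbf h)\odot\sigma(\mathbf r)=\frac g2\mathbf h+\mathbf e$. We always have $|e_i|\le|h_i|$, and there is $\epsilon'>0$ such that $|e_i|\le\epsilon|h_i|$ when $h_i^2+r_i^2\le\epsilon'$. Suppose that $|\mathbf h|^2+|\mathbf r|^2\le\delta\epsilon'N$ on $[0,T]$. Then $\mathbf e$ is the sum of a vector of norm at most $\epsilon|\mathbf h|$ and a vector with at most $\delta N$ nonzero entries and norm at most $|\mathbf h|_\delta$.

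Let $X$ and $Y$ be the maxima of $e^{ct}|\mathbf h|$ and $e^{ct}|\mathbf h|_\delta$ on $[0,T]$. Apply Duhamel's formula with the propagator $e^{-t}\sum_jt^j(gJ/2)^j/j!$. Using (B1) for small $j$ and the geometric bound for large $j$, we get

$$
X\le K(|\mathbf h(0)|+\epsilon X+Y),\qquad Y\le K(|\mathbf h(0)|+\epsilon X)+K\Big[\epsilon+\big(\tfrac{\vartheta}{1-c}\big)^{1/\epsilon}\Big]Y,
$$

with $K$ independent of $\epsilon$ and $T$. For small $\epsilon$ this gives $X\le K|\mathbf h(0)|$, and hence $|\mathbf r|\le|\mathbf r(0)|+K|\mathbf h(0)|$. If $\varepsilon_0$ is small, the solution therefore never leaves the region assumed above. ∎

Suppose that $q(t_1)\le\varepsilon$. By (A4), $\|h\|\le\sqrt\varepsilon e^L$ on $[t_1,t_1+L]$, so

$$
\|r(t_1+L)\|\le e^{-L/\tau}\|r(t_1)\|+2\sqrt\varepsilon e^L.
$$

Choose $L$ large and then $\varepsilon$ small. With high probability, the finite network lies in the ball of Lemma 1 at time $t_1+L$. Then $\mathbf h$, $\mathbf r$ and $q$ decay exponentially, which proves (i). Since $\|r(t_1)\|\le2$ for all large $t_1$, the required $\varepsilon$ is then independent of $\Delta$ and locally uniform in $(g,\alpha,\tau)$. This proves (ii).

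### 2. Decorrelation of the replicas

Put $\Gamma=C_\phi/C_h\le g^2$, $\Lambda=(C_\sigma-\frac14)/C_r$ and $W=\Gamma C_\sigma\le2$. By the convexity in (A1), $(\tilde C_h,\tilde C_r)$ is a nonnegative subsolution of

$$
F_h=\beta\Delta e^{-t-s}+\mathsf E_1\big[\Gamma F_h(\tfrac14+\Lambda F_r)\big],\qquad
F_r=\beta\Delta e^{-(t+s)/\tau}+\mathsf E_\tau[\Gamma F_h]. \tag{B2}
$$

The pair $(C_h,C_r)$ solves this system with $\beta=1$. So $(\beta C_h,\beta C_r)$ is a supersolution, and $\tilde C_r\le\beta C_r$.

Let $p=\log_2(1+\beta)<1$. By concavity, $1+\beta y\le(1+y)^p$ on $[0,1]$. Taking $y=4C_\sigma-1$ gives

$$
\Gamma(\tfrac14+\Lambda\tilde C_r)\le W^p(g^2/4)^{1-p}.
$$

Hölder's inequality, applied to the Neumann series of the first equation in (B2), now yields

$$
\tilde C_h(t,t)\le q(t)^p\big(\Delta e^{-(2-g)t}\big)^{1-p}\longrightarrow0 .
$$

### 3. Exponential separation

Let $b\in(0,\frac14)$ and $w=\varepsilon e^{\lambda(t+s)}$. Take independent unit exponentials $U,U'$. Then $C_h(t,s)$ is the mean of a variable which equals $(WC_h)(t-U,s-U')$ on $\{U\le t,U'\le s\}$, equals $\Delta$ on $\{U>t,U'>s\}$, and vanishes otherwise. Hölder's inequality with weight $e^{-\lambda(U+U')}$, and the same argument for $C_r$, give

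$$
\begin{aligned}
wC_h^{1+b}&\le\zeta\Big(\varepsilon\Delta^{1+b}e^{-t-s}+\mathsf E_1\big[w(WC_h)^{1+b}\big]\Big),\\
wC_r^{1+b}&\le\zeta\Big(\varepsilon\Delta^{1+b}e^{-(t+s)/\tau}+\mathsf E_\tau\big[w(\Gamma C_h)^{1+b}\big]\Big).
\end{aligned}\tag{B3}
$$

Here $\zeta=(1-\lambda\max(1,\tau)/b)^{-2b}$, which tends to $1$ as $\lambda\to0$.

We can choose $b$, and then $\lambda>0$, so that $\zeta\le\sqrt2$ and, everywhere,

$$
\zeta W^bC_h^b\le C_h^b+\tfrac12(C_\sigma-\tfrac14)C_r^b. \tag{B4}
$$

Indeed, fix $\delta>0$ with $g^2(\frac14+\delta)<1$. Where $C_\sigma>\frac14+\delta$, the last term is at least $\frac\delta2(16\delta/\alpha^2)^b$. This tends to $\delta/2$ as $b\to0$, whereas $(\zeta2^b-1)C_h^b\to0$ uniformly as $b\to0$ and $\zeta\to1$. Elsewhere $W\le g^2(\frac14+\delta)<1$, so $\zeta W^b\le1$ once $\lambda$ is small.

Given $T$, set $\varepsilon=\min(1-\beta,e^{-2\lambda T})/(2\max(1,\Delta))$. On $[0,T]^2$ define

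$$
F_h=C_h(1-wC_h^b)\ge\tfrac12C_h,\qquad F_r=C_r(1-\tfrac12wC_r^b)\ge0 .
$$

This pair is a supersolution of (B2). For the second equation, use (B3) and $\zeta\Gamma^b\le2$. For the first, $\Gamma\ge2W$ gives

$$
WC_h-\Gamma F_h(\tfrac14+\Lambda F_r)\ge wWC_h\big[C_h^b+\tfrac12(C_\sigma-\tfrac14)C_r^b\big],
$$

and (B3) and (B4) apply. Therefore $q(T)-\tilde C_h(T,T)\ge\varepsilon e^{2\lambda T}q(T)^{1+b}$. Since $\inf q>0$, this proves (iii). ∎

## Appendix C: Proof that activity persists

Fix $g>\sqrt2$, $\tau$ and $\Delta$. Suppose that the network is quiescent along a sequence $\alpha_n\to\infty$. We derive a contradiction under the hypotheses of Theorem 2(ii) or (iii).

### 1. Averaging over a long descent

Let $T_n$ be the first time at which $q=1/\alpha_n$. Let $S_n$ be the last earlier time at which $q=\alpha_n^{-1/2}$, and put $I_n=[S_n,T_n]$. By (A4), $\log q$ has bounded derivative, so $S_n$ and $|I_n|$ tend to infinity.

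On $I_n$, enlarged by any fixed amount, $q\to0$ uniformly. On the same set, (A5) gives $\alpha_n^2\|r\|^2\ge\alpha_n/K\to\infty$. There, by (A3),

$$
C_\phi C_\sigma=(1+o(1))\,g^2C_h\cdot\tfrac12(1-\theta/\pi). \tag{C1}
$$

Let $\mathsf M F=\exp(|I_n|^{-1}\int_{I_n}\log F\,dt)$ be the geometric mean over $I_n$. It is multiplicative, and it is superadditive by Hölder's inequality. The latter property also underlies Kingman's convexity theorem for positive matrices [15].

Put $x(t,s)=C_h(t,s)/\sqrt{q(t)q(s)}$. By (A4) and (A5), $x$ and $\theta$ are uniformly Lipschitz near $I_n$, and $x(t+u,t)\ge e^{-2u}$. Along a subsequence, the following limits therefore exist, locally uniformly in $u\ge0$:

$$
X(u)=\lim\mathsf M\,x(t+u,t),\qquad Y(u)=\lim\mathsf M\,\tfrac12\big(1-\theta(t+u,t)/\pi\big).
$$

We may also assume that the averages of $\gamma$ and $v_r$ over $I_n$ converge, to $\bar\gamma$ and $\bar v$. Since $q(T_n)<q(S_n)$, we have $\bar\gamma\in[0,1]$.

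Equation (2) implies

$$
C_h(t+u,t)=e^{-u}q(t)+\int_0^u\!\!\int_0^te^{-(u-u'+u'')}(C_\phi C_\sigma)(t+u',t-u'')\,du''du'.
$$

Divide by $\sqrt{q(t+u)q(t)}$, restrict $u''$ to a bounded interval, use (C1) and apply $\mathsf M$. Fixed time shifts do not affect the limits, and $\mathsf M\sqrt{q(t+u)/q(t)}\to e^{(\bar\gamma-1)u}$. Removing the restriction on $u''$ afterwards, we obtain

$$
1\ge X(u)\ge Z(u):=e^{-\bar\gamma u}+g^2\int_0^u\!\!\int_0^\infty e^{-\bar\gamma(u-u'+u'')}(XY)(u'+u'')\,du''du'.
$$

Thus $Z>0$, $Z(0)=1$ and $Z'(0)\le0$. Differentiating twice gives

$$
-Z''+\bar\gamma^2Z=g^2XY\ge g^2YZ. \tag{C2}
$$

### 2. How fast the gate turns

Let $D=G-\bar\gamma^2\ge G-1>0$. By (A4), (A6) and Jensen's inequality, the average of $v_\phi$ over $I_n$ is at most $\sqrt D+o(1)$. We claim that

$$
\bar v\le\sqrt D,\qquad \bar v^2\le\frac{8\sqrt D}{\pi\tau}+\frac2{\tau^2}. \tag{C3}
$$

The direction of $r$ moves along the great circle toward the direction of $\phi$. The angle $\psi$ between them therefore satisfies $\dot\psi\le v_\phi-v_r$ almost everywhere. Since $\psi$ is bounded, averaging proves the first inequality.

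For the second, put $R=e^{t/\tau}r$. Then $\dot R$ points along $\phi$, and $\langle R(s),\dot R(t)\rangle\ge0$ for all $s,t$. Cut $I_n$ into $m\le1+\frac2\pi\int_{I_n}v_\phi$ pieces, on each of which the direction of $\phi$ travels at most $\pi/2$.

On piece $j$, all directions of $\dot R$ lie within $\pi/4$ of a single direction. If $a_j$ is the norm of $R$ at the start of the piece, then $\|R\|^2\ge a_j^2+l^2/2$ after arclength $l$. Write the total arclength of the piece as $\sqrt2a_j\sinh w_j$. Integrating $v_r\le\|\dot R\|/\|R\|$ over the piece gives $\int v_r\le\sqrt2w_j$. Meanwhile $\log\|R\|$ increases by at least $\log\cosh w_j\ge\sqrt{1+w_j^2}-1$.

Let $\rho$ be the increase of $\log\|R\|$ over $I_n$. Minkowski's inequality gives $(\sum_jw_j)^2\le2m\rho+\rho^2$. On $I_n$ we have $\|\phi\|\le\|\phi(S_n)\|\le K(1+\tau)\|r(S_n)\|$. So $\|r(T_n)\|/\|r(S_n)\|$ is bounded, and $\rho\le|I_n|/\tau+O(1)$. This proves (C3).

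### 3. Proof of Theorem 2(ii)

On $[0,\pi/2]$ we have $1-\theta/\pi\ge2^{-2\theta/\pi}$. Since $\theta(t+u,t)\le\int_t^{t+u}v_r$, it follows that $g^2Y(u)\ge G\,2^{-2\bar vu/\pi}$.

Multiply (C2) by $\chi^2/Z$ and integrate by parts, using $Z'(0)\le0$. This gives

$$
\int_0^\infty(\chi'^2+\bar\gamma^2\chi^2)\ge G\int_0^\infty2^{-2\bar vu/\pi}\chi^2
$$

for smooth $\chi$ with bounded support in $[0,\infty)$, and by approximation for Gaussians. Take $\chi^2$ to be the probability density proportional to $e^{-Du^2/2}$. Then $\int\chi'^2=D/4$, and the mean of $u$ is $\sqrt{2/(\pi D)}$. Since $(2/\pi)^{3/2}\log2<0.353$, Jensen's inequality yields

$$
\tfrac34D\le G\big(1-e^{-0.353\,\bar v/\sqrt D}\big). \tag{C4}
$$

The first bound in (C3) gives $G-1\le D<0.4\,G$. Hence $G<5/3$ and $D<2/3$.

Next, (C4) and $1-e^{-y}\le y$ give $D^3\le0.616\,\bar v^2$. With $z=\tau D^{5/2}$, the second bound in (C3) yields

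$$
z\le1.57+1.24D^2/z\le1.57+0.56/z,
$$

so $z<2$. We have shown that $g^2<10/3$ and that $g^2\le2+2D<2+2(2/\tau)^{2/5}$. This contradicts the hypothesis. ∎

### 4. Proof of Theorem 2(iii)

By (A5), the ratio $d=\|r-\phi\|/\|\phi\|$ satisfies $\dot d\le-(1/\tau-K)d+K$ after time $t_0$, and $d(t_0)$ is bounded independently of $\alpha$. So for small $\tau$ we have $d\le2K\tau+o(1)$ near $I_n$. With (A6), this gives $\theta\le\arccos x+K\tau+o(1)$, for a universal $K$.

The function $\Psi(x)=\frac14+\frac1{2\pi}\arcsin x$ has nonnegative Taylor coefficients. Superadditivity of $\mathsf M$ therefore gives $Y\ge(1-K\tau)\Psi(X)$. With $g_1^2=(1-K\tau)g^2$, (C2) becomes

$$
Z''\le Z\big(1-g_1^2\Psi(Z)\big).
$$

We now use the energy integral found in [3], $\int_0^12x\Psi(x)\,dx=3/8$. For small $\tau$ we have $\delta=\frac38g_1^2-1>0$. Then $Z''(0)<0$, so $Z'<0$ just after zero. As long as $Z'<0$, multiplying by $2Z'$ and integrating gives

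$$
Z'^2\ge\int_Z^12x\big(g_1^2\Psi(x)-1\big)dx\ge\delta(1-Z^2),
$$

because $\Psi$ is increasing. So $Z'$ never returns to zero, and $Z$ reaches zero at a finite $u$. This contradicts $Z>0$. ∎

## Appendix D: Proof that activity dies out

If $G<1$, then (A4) gives $q\to0$. Assume therefore that $G\ge1$. Equations (2) and (A3) give

$$
C_\phi\le g^2\Delta e^{-t-s}+G\,\mathsf E_1\big[(1-\theta/\pi)C_\phi\big]. \tag{D1}
$$

We treat $\tau\ge\tau_0$ and $\tau\le\tau_0$ separately, for a large universal $\tau_0$. Together the two cases prove Theorem 2(i).

### 1. Slow gates

Set

$$
\kappa=(768\cdot10^6\,\tau)^{-2/5},\qquad\theta_0=1000\kappa,\qquad\ell=\frac1{12\sqrt\kappa},\qquad b=\frac1{32},
$$

so that $64\theta_0^2/\ell=1/\tau$. Assume $G\le1+\kappa/2$.

Let $R=e^{t/\tau}r$ and $a=\|R\|$. Let $\nu$ be the positive measure on the quadrant with density $\langle\dot R(t),\dot R(s)\rangle=\tau^{-2}e^{(t+s)/\tau}C_\phi$. Then $a$ is nondecreasing, and

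$$
\langle R(T),R(S)\rangle=\Delta+\nu([0,T]\times[0,S]),\qquad \nu([s,t]^2)=\|R(t)-R(s)\|^2 .
$$

Let $\mathsf P$ act on measures by moving the two coordinates forward by independent exponential times of rate $1-1/\tau$. If $\tau_0$ is large, then $\theta_0\le1/100$, and (D1) gives

$$
\nu\le\nu_0+(1+\kappa)\,\mathsf P[(1-\theta/\pi)\nu], \tag{D2}
$$

where $\nu_0$ has total mass $g^2\Delta/(\tau-1)^2\le\kappa^2\Delta$.

Consider $Q=[0,T]\times[0,S]$ with $S<\infty$ and $T\le\infty$. Its mass is finite by (A2), and $\mathsf P$ moves no mass into $Q$ from outside. Hence $\int_Q\theta\,d\nu\le\pi\kappa(\Delta+\nu(Q))$. Call a pair of times, or the interval between them, *aligned* if $\theta\le\theta_0$. Markov's inequality gives

$$
\nu(\text{nonaligned pairs in }Q)\le0.004\,(\Delta+\nu(Q)). \tag{D3}
$$

*Step 1: $R$ changes little over an aligned interval.* Define

$$
m(s)=\nu((s,\infty)\times[0,s])/a(s)^2.
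$$

This function is continuous, and $m(0)=0$. Suppose that $m(s)\le b$ and that $[s,t]$ is aligned. The component of $R(t)-R(s)$ along $R(s)$ is nonnegative and at most $\min\{ba(s),a(t)-a(s)\}$. The orthogonal component has norm at most $(1+b)a(s)\tan\theta_0\le2\theta_0a(s)$. Therefore

$$
\nu([s,t]^2)\le\min\Big\{b^2a(s)^2,\ \tfrac b2\big(a(t)^2-a(s)^2\big)\Big\}+4\theta_0^2a(s)^2. \tag{D4}
$$

We claim that $m<b$ at all times. Otherwise, let $S$ be the first time with $m(S)=b$. For any two aligned intervals $[s_1,t_1]$ and $[s_2,t_2]$ containing $S$, Cauchy–Schwarz and (D4) give

$$
\nu([S,t_2]\times[s_1,S])\le\sqrt{\nu([s_2,t_2]^2)\,\nu([s_1,t_1]^2)}\le(b^2+4\theta_0^2)a(S)^2.
$$

Taking the supremum of $t_2$ and the infimum of $s_1$, we get the same bound for the mass of all aligned pairs in $(S,\infty)\times[0,S]$. Adding (D3) with $T=\infty$ yields $b\le b^2+4\theta_0^2+0.004(1+b)$, which is false. So (D4) holds for every aligned interval.

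*Step 2: pairs with $|t-s|<\ell$.* Iterate (D2) $n=\lceil1/\kappa\rceil$ times, dropping $\theta$. Since $(1+\kappa)^n\le3$,

$$
\nu\le3\sum_{j<n}\mathsf P^j\nu_0+3\mathsf P^n\nu.
$$

Under $\mathsf P^n$, the lag $t-s$ receives an increment whose characteristic function lies between $0$ and $(1+\xi^2)^{-n}\le(1+n\xi^2)^{-1}$. The density of the increment is thus at most $\sqrt\kappa/2$. Consequently

$$
\nu\big([0,S]^2\cap\{|t-s|<\ell\}\big)\le3n\kappa^2\Delta+3\ell\sqrt\kappa\,\nu([0,S]^2)\le\tfrac14a(S)^2. \tag{D5}
$$

*Step 3: aligned pairs with $|t-s|\ge\ell$.* The aligned subintervals of $[0,S]$ of length at least $\ell$ form a compact family. We select from it greedily, starting with a member $I_1$ whose left endpoint is smallest. If some member meets $I_k$ and extends beyond its right end, let $I_{k+1}$ be one that extends farthest. Otherwise restart with the members to the right of $I_k$, and stop if there are none.

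The selected intervals $I_j$ and $I_k$ are disjoint when $|j-k|\ge2$, so there are finitely many and each point is covered at most twice. Every member of the family lies in some $I_k\cup I_{k+1}$, where the interval after the last is taken to be empty. Positivity and Cauchy–Schwarz give $\nu((I_k\cup I_{k+1})^2)\le2\nu(I_k^2)+2\nu(I_{k+1}^2)$. By (D4) and the monotonicity of $a$, the pairs considered in this step have mass at most

$$
4\sum_k\nu(I_k^2)\le4b\,a(S)^2+\frac{32\theta_0^2}{\ell}\int_0^Sa^2. \tag{D6}
$$

*Step 4: conclusion.* Add (D3) with $T=S$, (D5) and (D6). Since $0.004+\frac14+4b<\frac12$,

$$
a(S)^2\le2\Delta+\frac1\tau\int_0^Sa^2 .
$$

Gronwall's inequality gives $\|r(S)\|^2=e^{-2S/\tau}a(S)^2\le2\Delta e^{-S/\tau}$. By (A5), $q\to0$. ∎

### 2. Gates with bounded time constant

Let $\tau\le\tau_0$. In this part, constants depend only on $\tau_0$. Assume $G\le1+\mu^2$, where $\mu>0$ is a small constant, and set

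$$
B(t,s)=e^{-(\mu+\mu^2)t+\mu s}.
$$

We show that $C_\phi/B$ is bounded. Then $C_\phi(t,t)=O(e^{-\mu^2t})$, so $q\to0$.

Suppose that it is unbounded. Let $M$ be its maximum over a large square $[0,n]^2$, attained at $(T,S)$. Symmetry of $C_\phi$ forces $T\ge S$. By (A2), the ratio is bounded on every strip $s\le S_0$. We may therefore assume $S\ge t_0+2$ and $M\ge\Delta/\mu^2$.

Evaluate (D1) at $(T,S)$ and use $C_\phi\le MB$ inside the integral:

$$
1\le4\mu^2+G\int_0^T\!\!\int_0^Se^{-(1-\mu-\mu^2)u-(1+\mu)u'}\Big(1-\frac{\theta(T-u,S-u')}{\pi}\Big)du'du .
$$

The exponential kernel has total mass $1+O(\mu^2)$. Hence

$$
\int_{T-2}^T\int_{S-2}^S\theta\le K\mu^2. \tag{D7}
$$

Let $U=[T-1,T]$ and $V=[S-1,S]$. We first show that $\|r\|\le K\|\phi\|$ on $U\cup V$. For small $\mu$, (2) gives $C_r\le3MB$ on $[0,T]\times[0,S]$. By (D7), there is $(t_1,s_1)\in[T-2,T-1]\times[S-2,S-1]$ with $\theta(t_1,s_1)\le1$. Then

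$$
\|r(t_1)\|\,\|r(s_1)\|\le KMB(T,S)\le K\|\phi(T)\|\,\|\phi(S)\|.
$$

By (A5), each factor on the left is at least a constant times the corresponding factor on the right. So each is also at most a constant times that factor. The equation $\tau\dot r=-r+\phi$ carries these bounds forward to $U$ and $V$.

By (D7) and the triangle inequality for angles, there is $t_2\in U$ with $\int_{U\cup V}\theta(t_2,\cdot)\le K\mu^2$. Let $\Pi$ project onto the orthogonal complement of $r(t_2)$. Given $s$ in $U$ or $V$, take a subinterval of that window, of length $\delta=\mu^{2/3}$, containing $s$. Choose a smooth probability density $\chi$ supported in it, with $|\chi|+|\chi'|\le K\delta^{-2}$. Since $\int\chi\,\Pi\phi=\int(\chi-\tau\chi')\,\Pi r$, (A5) gives

$$
\|\Pi\phi(s)\|\le K(\delta+\mu^2\delta^{-2})\|\phi(s)\|\le K\mu^{2/3}\|\phi(s)\|.
$$

As $C_\phi\ge0$, it follows that $C_\phi(T,S-1)\ge(1-K\mu^{4/3})\|\phi(T)\|\,\|\phi(S-1)\|$.

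Finally, (A4) gives $\|h(S)\|\le e^{\mu^2/2}\|h(S-1)\|$. The same bound holds for $\phi$, because $\tanh$ is increasing and concave on $[0,\infty)$. The maximality of $(T,S)$ now gives

$$
e^\mu\le\frac{C_\phi(T,S)}{C_\phi(T,S-1)}\le\frac{e^{\mu^2/2}}{1-K\mu^{4/3}},
$$

which is false for small $\mu$. ∎

## Appendix E: Proof of Theorem 3 via the Kac–Rice formula

Write $\boldsymbol\phi=\phi(\mathbf h)$ and $\mathbf u=\boldsymbol\phi\odot\sigma(\mathbf r)$. Let $[\mathbf x]$ be the diagonal matrix with diagonal $\mathbf x$, and let $\varphi_Q$ be the $\mathcal N(0,Q)$ density.

On $\{\mathbf h\ne0\}$, the Gaussian field $F=(\mathbf h-J^h\mathbf u,\ \mathbf r-J^r\boldsymbol\phi)$ is smooth and has a nondegenerate law at each point. For such a field, the expected number of zeros is the integral of the density of $F$ at zero times $\mathbb E[|\det DF|\mid F=0]$ (Theorem 6.2 and Proposition 6.5 of [16]). Taking a Schur complement gives

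$$
\mathbb E\,\mathcal N_{\rm fp}\ge\int\prod_i\varphi_{|\mathbf u|^2/N}(h_i)\,\varphi_{|\boldsymbol\phi|^2/N}(r_i)\ \mathbb E\big[|\det(I-J^hA)|\ \big|\ F=0\big]\,d\mathbf h\,d\mathbf r, \tag{E1}
$$

where $A=[\phi'\sigma]+[\phi\sigma']J^r[\phi']$.

### 1. A lower bound on the determinant

Let $\Pi$ project onto $\boldsymbol\phi^\perp$. Put $P=\Pi[\phi']$, $\hat{\mathbf h}=\mathbf h/|\mathbf h|$ and $g'=\min_i\phi'(h_i)$.

**Lemma 2.** *Let $\mathcal B$ be a set of $k+1$ indices, with $2\le k\le N/2$. Uniformly in $\mathcal B,\mathbf h,\mathbf r$, the conditional expectation in (E1) is at least*

$$
e^{-o(N)}\,|P\hat{\mathbf h}|\ (g')^{k-1}\,\frac{k!}{N^k}\binom Nk^{1/2}\prod_{i\in\mathcal B}|\phi(h_i)\sigma'(r_i)|.
$$

*Proof.* We may assume that the product is nonzero. If $\epsilon$ is a vector of independent uniform signs, then for square matrices $M$ and $L$,

$$
\mathbb E|\det(M+[\epsilon]L)|\ge\Big|\mathbb E\Big[\prod_i\epsilon_i\cdot\det(M+[\epsilon]L)\Big]\Big|=|\det L|. \tag{E2}
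$$

Under the conditioning, $J^h$ and $J^r$ remain independent, and their restrictions to $\mathbf u^\perp$ and $\boldsymbol\phi^\perp$ keep their original laws. Let the columns of $W$ be an orthonormal basis of the $k$-dimensional space of vectors supported on $\mathcal B$ and orthogonal to $\mathbf u$.

Fix $J^r$, and let $V$ be any orthonormal $k$-frame with first vector $\hat{\mathbf h}$. The matrix $\Xi=V^TJ^hW$ has independent $\mathcal N(0,1/N)$ entries. In orthonormal bases extending $V$ and $(W,\mathbf u/|\mathbf u|)$, the entries of $J^h$ are independent and the determinant is affine in each of them. Its conditional mean given $\Xi$ is therefore

$$
\det\Big(I-\big(\mathbf h\mathbf u^T/|\mathbf u|^2+V\Xi W^T\big)A\Big)=\det\big(M-\Xi\,W^TAV\big),
$$

where the $k\times k$ matrix $M$ does not depend on $\Xi$. We used Sylvester's identity and $\mathbf h=VV^T\mathbf h$. Jensen's inequality and (E2) give

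$$
\mathbb E_{J^h}|\det(I-J^hA)|\ge\mathbb E|\det\Xi|\cdot\max_V|\det W^TAV|. \tag{E3}
$$

Now average over $J^r$. In law, $W^TA=\Omega^{1/2}(M'+\Theta P)$. Here $M'$ is deterministic, $\Omega=W^T[\phi\sigma']^2W$, and $\Theta$ is a $k\times N$ matrix with independent $\mathcal N(0,1/N)$ entries. By (E2),

$$
\mathbb E\max_V|\det W^TAV|\ge\sqrt{\det\Omega}\ \mathbb E\max_V|\det\Theta PV|.
$$

Interlacing and $|\phi\sigma'|\le\alpha/4$ give $\sqrt{\det\Omega}\ge\frac4\alpha\prod_{\mathcal B}|\phi(h_i)\sigma'(r_i)|$.

Choose the last $k-1$ vectors of $V$ in an $(N-3)$-dimensional subspace on which $\mathbf v\perp\mathbf h$, $[\phi']\mathbf v\perp\boldsymbol\phi$ and $P\mathbf v\perp P\hat{\mathbf h}$. On this subspace $|P\mathbf v|\ge g'|\mathbf v|$, and $\Theta P$ is independent of $\Theta P\hat{\mathbf h}$. After projecting out the column $\Theta P\hat{\mathbf h}$, the maximum over these frames is the square root of a Wishart determinant. Hence

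$$
\mathbb E\max_V|\det\Theta PV|\ge|P\hat{\mathbf h}|\,(g')^{k-1}N^{-k/2}\,\mathbb E\chi_k\prod_{j=0}^{k-2}\mathbb E\chi_{N-3-j},
$$

where $\chi_j$ is a chi variable with $j$ degrees of freedom. Also $\mathbb E|\det\Xi|=N^{-k/2}\prod_{j\le k}\mathbb E\chi_j$ and $\mathbb E\chi_j=\sqrt j\,e^{O(1/j)}$. Substituting in (E3) proves the lemma. ∎

### 2. A trial distribution

Let $p=1/10$, and let $\varepsilon>0$ be small. Define a density $\mu(h,r)$ as a mixture of two types of unit. In both types $h=\varepsilon\xi$, with $\xi$ conditioned on $|\xi|\le\varepsilon^{-1/2}$, and $r$ is independent of $\xi$.

- With probability $p$, $\xi$ has density proportional to $|\xi|\varphi_1(\xi)$, and $r$ has density proportional to $\sigma'(r)$ on $|r|\le\alpha^{-1/2}$.
- With probability $1-p$, $\xi$ has density proportional to $\varphi_1(\xi)$, and $r$ has density proportional to $\varphi_{Q_\phi}(r)$ on $|r|>\alpha^{-1/2}$.

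Here $Q_\phi=\mathbb E_\mu\phi(h)^2$. Also let $Q_u=\mathbb E_\mu\phi(h)^2\sigma(r)^2$.

Write (E1) as an expectation under $\mu^{\otimes N}$, and apply Lemma 2 with $\mathcal B=\{i:|r_i|\le\alpha^{-1/2}\}$. Then $g'\ge\phi'(\sqrt\varepsilon)$. By the law of large numbers, $k/N\to p$, and $|P\hat{\mathbf h}|$ has a positive limit because $h\phi'(h)$ is not proportional to $\phi(h)$. Applying the same law to the logarithm of the integrand, we find that $\liminf N^{-1}\log\mathbb E\,\mathcal N_{\rm fp}$ is at least

$$
p\log\frac{p\,\phi'(\sqrt\varepsilon)}e+\frac{H(p)}2+\mathbb E_\mu\Big[\log\frac{\varphi_{Q_u}(h)\varphi_{Q_\phi}(r)}{\mu(h,r)}+\mathbf 1_{\{|r|\le\alpha^{-1/2}\}}\log|\phi(h)\sigma'(r)|\Big], \tag{E4}
$$

where $H(p)=-p\log p-(1-p)\log(1-p)$.

Let $\alpha\to\infty$ and then $\varepsilon\to0$. The pair $(\mathbb E\xi^2,\mathbb E\sigma^2)$ tends to $(2,\frac13)$ for the first type and to $(1,\frac12)$ for the second. Thus

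$$
Q_\phi/\varepsilon^2\to g^2(1+p),\qquad Q_u/\varepsilon^2\to y:=g^2(3+p)/6 .
$$

For the two types, the exponential of the bracket in (E4) tends to

$$
\frac{\varphi_y(\xi)}{\varphi_1(\xi)}\cdot\frac1{p\,\pi\sqrt{1+p}}
\qquad\text{and}\qquad
\frac{\varphi_y(\xi)}{\varphi_1(\xi)}\cdot\frac1{1-p},
$$

respectively. The bracket is dominated by $K(1+\xi^2)$. Hence (E4) converges to

$$
\Sigma(g)=\tfrac32H(p)+p\log\frac{pg}{e\pi\sqrt{1+p}}+\frac{1+p}2\Big(1-\frac1y\Big)-\frac12\log y .
$$

At $p=1/10$ this reads

$$
\Sigma(g)=0.03812\ldots+0.1\log g+0.55\,(1-1/y)-\tfrac12\log y,\qquad y=31g^2/60.
$$

It is concave in $\log g$, with $\Sigma(6/5)>0.014$ and $\Sigma(2)>0.028$. So $\Sigma>0.014$ on $[6/5,2]$. Fixing $\varepsilon$ small and then taking $\alpha$ large proves Theorem 3. ∎
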